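# On the Hardness of Linear Contraction Ordering for Tree Tensor Networks under Fast Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every contraction is charged as a naive matrix product, an optimal linear contraction order of a tree tensor network, without outer products, can be computed in polynomial time. Stoian, Milbradt, and Mendl proved this and left open the case of Strassen's algorithm. We show that minimizing the exact number of multiplications of the fully recursive Strassen algorithm over these orders is NP-hard. This holds even if all leg sizes are powers of two, given in binary, and all tensors but one are matrices or vectors. In the blockwise cost model of fast matrix multiplication, hardness extends to every rational exponent $2\le\omega<3$, and for general leg sizes there is no fully polynomial-time approximation scheme unless P = NP. We complement this with an algorithm for $n$ tensors with leg sizes at least two. It uses $n^{2\kappa+O(1)}$ arithmetic operations, where $\kappa$ is at most the recursion depth and at most logarithmic in the largest bond size. In the blockwise model, this exponent is optimal up to a constant factor under the Exponential Time Hypothesis.

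## I. Introduction

The running time of a tensor network computation depends strongly on the order of its pairwise contractions, and few classes of networks are known for which the best order can be found efficiently. Stoian, Milbradt, and Mendl [1] identified one such class. Their algorithm `TensorIKKBZ` finds the cheapest *linear* order without outer products of any *tree* tensor network.

Their result assumes that contractions are evaluated by nested loops. A contraction is a matrix product, however, and Strassen's algorithm [2] can speed it up in practice [3]. As future work, the authors of [1] propose to account for such implementations. In this work, we determine how far their theorem extends in this direction. It survives any fixed number of recursion levels, and it fails for unrestricted recursion unless P = NP.

**Prior Work.** For the naive cost, contraction ordering is NP-hard on generic networks [4]. Xu et al. [5] proved hardness on stars, using general orders in which the leaves are combined by outer products. Ottavy et al. [6] showed that ordering such products is hard even when all sizes are powers of one base. These results do not apply to the orders considered here, which are easy for the naive cost by [1]. The blockwise cost of fast rectangular products is folklore. Abo Khamis, Hu, and Suciu [7] use it to bound the complexity of evaluating a fixed database query. We know of no earlier hardness result or polynomial-time algorithm for linear orders of tree networks under this cost.

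Several of our tools are borrowed. `TensorIKKBZ` rests on the adjacent sequence interchange (ASI) property [8] and its use in join ordering [9, 10]. Our algorithm uses the same property, through the merging procedure of Horn [11] and Adolphson and Hu [12]. Our reduction makes most jobs tie in score and exploits a kink in the cost. Höhn and Jacobs [13] use a similar idea for scheduling with piecewise linear costs, but their cost function is part of the input, whereas ours is fixed. Listing the assignments of groups of variables is a standard route to fine-grained lower bounds [14].

**Contribution.** All results concern linear orders without outer products, leg sizes at least two, and the cost in Eq. (1). The exponent $\omega\in[2,3)$ is fixed, and is rational or equal to $\log_2 7$.

1. With unrestricted recursion and binary leg sizes, the problem is NP-hard, even for powers of two. For general leg sizes it has no fully polynomial-time approximation scheme (FPTAS) unless P = NP (Thm. 1).
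2. Under the Exponential Time Hypothesis (ETH), the exponent of the running time cannot be sublinear in a parameter $\kappa$, the saturation number. For rational $\omega$, ETH also excludes a pseudo-polynomial algorithm (Thm. 2).
3. An optimal order can be found with $n^{2\kappa+O(1)}$ arithmetic operations. This is polynomial for every fixed recursion depth and quasi-polynomial for unary leg sizes (Thm. 3).

## II. Background

A tree tensor network is a tree whose $n$ vertices are tensors and whose edges are *bonds*. Tensors may also have open legs. Every leg, open or not, has an integer size of at least two. For a connected set $A$ of tensors, $\#A$ is the size of the tensor obtained by contracting $A$. It is the product of the sizes of the open legs of $A$ and of the bonds leaving $A$.

A *spider* is a tree network in which all tensors except one, the *center*, are matrices or vectors. The input lists the tree and the leg sizes. We write $|I|$ for its length in binary.

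### A. Contraction Order

A *linear order*, or simply an *order*, is a permutation of the tensors in which every prefix is connected. As in [1], this excludes outer products.

Each step absorbs a tensor $v$ into the current prefix $A$ along one bond, say of size $q$. The step is a product of a $p\times q$ matrix and a $q\times r$ matrix, where $p=\#A/q$ and $r=\#\{v\}/q$.

### B. Contraction Cost

Fix $\omega\in[2,3)$, either rational or equal to $\log_27$, and put $\delta=3-\omega$ and $\beta=\omega-2$. For a recursion depth $\ell\in\mathbb N\cup\{\infty\}$, a step costs

$$
c(p,q,r)=\frac{pqr}{\min(p,q,r,2^\ell)^{\delta}}. \tag{1}
$$

The cost $\mathcal C$ of an order is the sum over its steps, and $\mathrm{OPT}$ is its minimum.

Equation (1) corresponds to cutting the matrices into square blocks of side $x=\min(p,q,r,2^\ell)$ and paying $x^\omega$ per block product. In general, this *blockwise model* ignores rounding and constant factors. For $\omega=\log_27$ and power-of-two sizes it is exact. In that case, Strassen's recursion halves all three dimensions $j=\log_2x$ times and performs $(7/8)^jpqr$ scalar multiplications.

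Define the *weight* of a step as $w(q,r)=qr/\min(q,r,2^\ell)^\delta$. Three facts follow from $0<\delta\le1$:

- **(F1)** The cost $c(p,q,r)$ is nondecreasing in $p$.
- **(F2)** We have $c(p,q,r)\ge p\,w(q,r)$, with equality if $p\ge\min(q,r,2^\ell)$.
- **(F3)** The cost $c(p,q,r)$ is at least $pr$, the size of the result.

**Definition 1 (Saturation Number).** Let $d$ be the smallest bond size. Let $\mu$ be the maximum of $\min(q,\#\{v\}/q,2^\ell)$ over all tensors $v$ and all sizes $q$ of bonds at $v$. The *saturation number* $\kappa$ is the least integer $\kappa\ge0$ with $d^\kappa\ge\mu$.

Thus a step costs exactly $p\,w(q,r)$ whenever the prefix has $\kappa$ outgoing bonds besides the contracted one. If $D$ is the largest bond size, then

$$
\kappa\le\min\{\ell,\ \lceil\log D/\log d\rceil\}. \tag{2}
$$

### C. Failure of the ASI Property

The ASI property implies that whether $\mathcal C(AUVB)\le\mathcal C(AVUB)$ holds depends only on the subsequences $U$ and $V$. A small example shows that this fails for Strassen's algorithm.

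Take a center with bonds of sizes $8$, $2$, and $2$. They lead to an $8\times2$ matrix $U$ and two vectors $V$ and $V'$. If the prefix consists of the center and $V'$, then $UV$ costs $28+4=32$ and $VU$ costs $16+16=32$. If the prefix is the center alone, then $UV$ costs $56+8=64$ and $VU$ costs $32+28=60$.

## III. Lower Bounds

We build spiders in which many orders tie in cost, apart from a few special parts. Each special part is cheapest when the prefix has one prescribed size. An optimal order must then hit all prescribed sizes whenever this is possible. Unless stated otherwise, $\ell=\infty$ in this section.

### A. Checkpoint Problem

**Definition 2 (Checkpoint Problem).** A *chain* is a strictly decreasing sequence of at least two positive integers. An instance consists of a nonempty list of chains and integer *checkpoints* $m_1>\dots>m_T$, with $T\ge1$.

A *schedule* starts at the first entry of every chain and advances one chain by one entry at a time, until all chains are at their last entry. The *volume* at any moment is the product of the current entries. It falls from $Y_{\max}$ to $Y_{\min}$, and all checkpoints must lie in $[Y_{\min},Y_{\max}]$.

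The *deviation* $\Delta$ is the minimum of $\sum_t|Y_t-m_t|$ over all schedules and all volumes $Y_1\ge\dots\ge Y_T$ that the schedule attains.

The deviation is an integer. It is zero exactly if some schedule visits every checkpoint.

### B. Spider Construction

Choose one more decreasing sequence of integers $z_0>\dots>z_T\ge1$, called the *clock*. It does not count as a chain and does not contribute to the volume. A *transition* $s\to s'$ is a pair of consecutive entries of a chain or of the clock.

Let $\hat s$ be the largest entry of the chains and the clock, and let $M$ be the number of chain transitions. Let $H$ be the least power of two with $H\ge4\hat s^2$. Put

$$
\begin{gathered}
Z=H^2,\qquad B=Zm_1,\qquad R=m_1/Y_{\min},\\
X_0=Zz_0Y_{\max},\qquad X_1=Zz_TY_{\min},\\
\varepsilon=4Z^2,\qquad W=4B^2+2M\varepsilon X_0 .
\end{gathered}
$$

Finally, let $\lambda$ be the power of two with

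$$
6RW/\delta\le\lambda<12RW/\delta. \tag{3}
$$

In particular, $\lambda\ge6W\ge24B^2$.

**Gadgets.** A transition $s\to s'$ becomes a *gadget* $\Gamma$. This is a path of matrices whose consecutive legs have sizes

$$
s,\ b,\ u_1,\ b,\ u_2,\ \dots,\ b,\ u_j,\ b,\ s'.
$$

The *base* $b$ is $Z$ for a chain transition and $Zm_t$ for the clock transition $z_{t-1}\to z_t$. The *peaks* $u_i$ are at least $b$. If $s'=1$, the last leg is omitted. With $\bar u=\sum_iu_i$, the weights of the tensors in $\Gamma$ sum to

$$
w_\Gamma=b\,(s^\beta+s'^\beta)+2b^\beta\bar u. \tag{4}
$$

We choose the peaks so that every chain gadget satisfies

$$
\lambda(s-s')\le w_\Gamma\le\lambda(s-s')+\varepsilon, \tag{5}
$$

and the $t$th clock gadget satisfies

$$
w_\Gamma=\lambda(s-s')+W_t\quad\text{for some }W_t\in[W,2W]. \tag{6}
$$

**Arms.** For each chain and for the clock, concatenate its gadgets into an *arm*. The first leg of the arm is a bond to the center. Its last leg, if present, is open. The center also has an open leg of size $Z$.

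**Handle.** A further bond of size $H$ joins the center to an $H\times\lambda H$ matrix, which is followed by a vector of size $\lambda H$. These two tensors form the *handle*, which we do not count as an arm. Its purpose is to fix where the order starts.

**Lemma 1.**

*(a) Peaks satisfying Eqs. (5) and (6) can be computed in polynomial time, with each peak equal to its base times a power of two.*

*(b) Suppose $\omega$ is rational with denominator $e$ and all chain entries are $e$th powers. Take $H$ to be the least power of $2^e$ with $H\ge4\hat s^2$. Then the construction can be carried out in polynomial time with $\varepsilon=0$, and all leg sizes are at most $(\hat sm_1)^{O(1)}$.*

*In both cases, $\mu\le B$.*

The next lemma holds for both versions of the construction. Define

$$
C_0=\lambda Z+HX_0+\lambda(X_0-X_1)+Z\sum_{t=1}^TW_tm_t .
$$

**Lemma 2.** *The spider has the following properties.*

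*(a) $C_0+ZW\max(\Delta,1)\le4\lambda X_0$.*

*(b) $\mathrm{OPT}\ge C_0+ZW\Delta$.*

*(c) If $\Delta=0$, then $\mathrm{OPT}\le C_0+ZW/2$.*

The proofs are in Appendices A.1 and A.2. The mechanism is as follows. Each gadget costs about $\lambda$ times the amount by which it shrinks the prefix, and these terms telescope. A clock gadget also pays a surcharge proportional to the current volume, so it prefers to wait. Once the volume falls below $m_t$, however, the prefix supplies the smallest dimension of the gadget's large products, and some of the speedup is lost. The best moment is therefore exactly the checkpoint.

### C. NP-Hardness

**Theorem 1.** *Let $\omega\in[2,3)$ be rational or $\log_27$, let $\ell=\infty$, and let leg sizes be given in binary.*

*(a) Finding an optimal linear order is NP-hard, even on spiders whose leg sizes are all powers of two. In particular, it is NP-hard to minimize the exact number of scalar multiplications of Strassen's algorithm over linear orders.*

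*(b) On spiders with general integer leg sizes, there is no FPTAS unless P = NP.*

Appendix A.3 derives both parts from 3-Partition.

### D. Fine-Grained Bounds

A second reduction to the checkpoint problem keeps the bases small. Its leg sizes are not powers of two, so the next theorem is a statement about the blockwise model.

**Theorem 2.** *Let $\omega\in[2,3)$ be rational or $\log_27$, and assume ETH. No algorithm finds an optimal linear order of every spider in time*

*(a) $f(\kappa)\,|I|^{o(\kappa)}$, where $f$ is any function and $\ell=\infty$;*

*(b) $2^{O(\ell)}\,|I|^{o(\ell/\log\ell)}$, where a finite depth $\ell$ is part of the input;*

*(c) $S^{o(\log S/\log\log S)}$, where $\omega$ is rational, $\ell=\infty$, and $S$ is the input length with leg sizes written in unary.*

The proof is in Appendix A.4. In part (c) the legs are small, but the center has many of them, so its number of entries is not polynomial in $S$.

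## IV. Algorithm

We now match Thm. 2(a) on arbitrary trees. Interchange arguments can fail only near prefixes with few outgoing bonds. We enumerate these prefixes and use scores to order the tensors between them.

### A. Linearized Cost

Let $A\subseteq A'$ be nonempty connected sets, and regard $A$ as the root of $A'$. Each $v\in A'\setminus A$ has a parent bond of size $q_v$, and we put $r_v=\#\{v\}/q_v$. The *linearized cost* charges $p\,w(q_v,r_v)$ for absorbing $v$. For sequences of tensors, define

$$
\begin{aligned}
g(v)&=r_v/q_v, & g(UV)&=g(U)\,g(V),\\
a(v)&=w(q_v,r_v)/q_v, & a(UV)&=a(U)+g(U)\,a(V).
\end{aligned}
$$

Absorbing $U$ into a prefix of size $X$ has linearized cost $Xa(U)$ and leaves a prefix of size $Xg(U)$. With the score $\sigma(U)=(g(U)-1)/a(U)$, we have

$$
a(UV)-a(VU)=a(U)\,a(V)\,\bigl(\sigma(U)-\sigma(V)\bigr). \tag{7}
$$

This is the ASI property of [1], with different weights. The classical merging procedure [11, 12] minimizes the linearized cost.

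> **Algorithm 1:** $\mathrm{Merge}(A,A')$
>
> 1. Let $A$ be the root block. Make every tensor of $A'\setminus A$ a block of its own.
> 2. While a non-root block exists, select one of least score, breaking ties by a fixed rule. Append it to the block that contains the parent of its first tensor.
> 3. Return the sequence that has been appended to $A$.

**Lemma 3.** *Every valid continuation of $A$ to $A'$ can be turned into $\mathrm{Merge}(A,A')$ by a series of interchanges $UV\to VU$ of adjacent subsequences. Each interchange keeps the continuation valid and satisfies $\sigma(V)\le\sigma(U)$. Moreover, $U$ and $V$ are each connected.*

The proof is in Appendix A.5. Connectedness is what lets us pass to the true cost, because each interchange touches at most two bonds of the preceding prefix.

### B. Narrow Prefixes

Call a nonempty connected set *narrow* if it is a single tensor or has at most $\kappa+1$ outgoing bonds. The set of all tensors is narrow.

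**Lemma 4.** *Some optimal order has the following property. Whenever $A\subsetneq A'$ are consecutive narrow prefixes and $v$ is the tensor following $A$, the rest of $A'$ appears in the order $\mathrm{Merge}(A\cup\{v\},A')$.*

The proof is in Appendix A.6.

**Pseudocode.** Lemma 4 leads to a dynamic program. Its candidates are generated from scores but are always evaluated with the true cost of Eq. (1).

> **Algorithm 2:** Optimal linear order
>
> 1. List the narrow sets by increasing cardinality. Set $\mathrm{dp}[\{v\}]=0$ for every tensor $v$.
> 2. For each remaining narrow set $A'$, consider all narrow $A\subsetneq A'$ and all $v\in A'\setminus A$ adjacent to $A$. Add to $\mathrm{dp}[A]$ the true cost of continuing $A$ with $v$ and then $\mathrm{Merge}(A\cup\{v\},A')$. Store the least value as $\mathrm{dp}[A']$, together with its order.
> 3. Return the order stored for the set of all tensors.

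**Theorem 3.** *On every tree tensor network with leg sizes at least two, Algorithm 2 returns an optimal linear order for the cost in Eq. (1). It uses $n^{2\kappa+O(1)}$ arithmetic operations, comparisons, and evaluations of $x^\delta$.*

The proof is in Appendix A.7.

**Time Complexity.** By Eq. (2), the bound is polynomial for every fixed depth $\ell$. This is the practically relevant regime, since implementations use only a few levels [3]. For unrestricted depth, the bound is $n^{O(\log D)}$, and it is polynomial if $D\le d^{O(1)}$.

For Strassen's algorithm on power-of-two sizes, all numbers are rationals of polynomial length. The bit complexity is then $n^{2\kappa}\,\mathrm{poly}(|I|)$. Hence Thm. 1(a) cannot hold for Strassen's algorithm with polynomially bounded leg sizes, unless NP has quasi-polynomial algorithms.

In other cases the costs may be irrational. The proof uses only that a step costs $p$ times a positive weight when $p\ge\mu$. We may therefore round the weights, and the costs of steps with $p<\mu$, to $j+O(1)$ significant bits. This gives a $(1+2^{-j})$-approximation in bit complexity $n^{2\kappa}\,\mathrm{poly}(|I|,j)$. By Eq. (A2) below, Thm. 2 already holds for this accuracy with $j=O(|I|)$. The upper and lower bounds thus apply to the same task.

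## V. Conclusion

The tractability of linear contraction ordering on trees depends on how matrices are multiplied. With unrestricted recursion and binary leg sizes, the problem is NP-hard for Strassen's exponent and for every rational exponent in $[2,3)$. In the blockwise model, and assuming ETH, the best exponent of the planning time is linear in the saturation number.

**Future Work.** Our gaps are too small to exclude a polynomial-time approximation scheme, and we leave its existence open. In terms of the recursion depth, a factor of $\log\ell$ remains between the exponents of Thms. 2(b) and 3. We also do not know whether an optimal order can be found in time polynomial in the total number of entries of the input and output tensors.

## Appendix A: Proofs

For our values of $\omega$, the powers $x^\beta$ and $x^\delta$ can be approximated to polynomially many bits in polynomial time. The same holds for $C_0$ and for the cost of any given order.

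### 1. Lemma 1

*Proof.* (a) Let $\tau=\lambda(s-s')$ for a chain gadget and $\tau=\lambda(s-s')+W$ for a clock gadget. Write $\bar u=bJ$. By Eq. (4), $w_\Gamma$ is an increasing affine function of $J$ with slope $2b^{1+\beta}\le2b^2$. At $J=1$ it is at most $4b^2\le\lambda\le\tau$. Hence the real solution $J^*$ of $w_\Gamma=\tau$ is at least one.

Every integer $J\in[J^*,J^*+2]$ gives $\tau\le w_\Gamma\le\tau+4b^2$, and we can find one by approximating $J^*$. For a chain gadget, $4b^2=\varepsilon$. For a clock gadget, $4b^2\le4B^2\le W$. So Eqs. (5) and (6) hold. We use one peak $b\,2^i$ for each term $2^i$ in the binary expansion of $J$.

(b) Build the clock gadgets as in (a). Give each chain gadget the single peak

$$
u=\frac{\lambda(s-s')}{2Z^\beta}-\frac{Z^\delta}{2}\,(s^\beta+s'^\beta).
$$

Then $w_\Gamma=\lambda(s-s')$, because $\beta+\delta=1$. The numbers $s^\beta$ and $s'^\beta$ are integers, $Z^\delta$ is an even integer, and $2Z^\beta$ is a power of two dividing $\lambda$. So $u$ is an integer. Moreover, $u\ge(\lambda-2Z^2)/(2Z)\ge Z$.

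Now $W=4B^2$ and $R\le m_1$, so $\lambda=(\hat sm_1)^{O(1)}$. Every peak is at most $w_\Gamma\le\lambda\hat s+2W$, and every other leg is at most $\lambda H$.

In both versions, every gadget tensor is a vector or has a leg of size $b\le B$. The handle matrix has a leg of size $H$, and every bond of the center has size at most $H$. Hence $\mu\le B$. ∎

### 2. Lemma 2

*Proof.* (a) Each of the first three terms of $C_0$ is at most $\lambda X_0$. Since $T\le z_0$, the fourth is at most $2WZTY_{\max}\le2WX_0$. Likewise, $ZW\max(\Delta,1)\le ZWTY_{\max}\le WX_0$. The claim follows from $3W\le\lambda$.

We prove (b) and (c) in three steps. Call an order *regular* if it begins with the two handle tensors. Its third tensor is then the center.

**Step 1: Every irregular order costs at least $4\lambda X_0$.**

If the order begins with the handle matrix and then the center, the result has size $\lambda HX_0$, and (F3) proves the claim.

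Otherwise, all tensors preceding the center lie in one arm. Call it the *initial* arm, and choose it arbitrarily if the center comes first. There is at least one other arm. Consider the earliest step that either absorbs the handle matrix or completes the first gadget of a non-initial arm.

From the moment the center is in the prefix until this step, the prefix has the legs of sizes $H$ and $Z$. On each non-initial arm, it also has a leg at least as large as that arm's first entry. The product of all these legs except the one of size $H$ is at least $X_0/\hat s$.

- If the step absorbs the handle matrix, its result has size at least $\lambda HX_0/\hat s\ge4\lambda X_0$, and (F3) applies.
- If the step completes a gadget $\Gamma$, every tensor of $\Gamma$ was absorbed with $p\ge HX_0/\hat s^2\ge4X_0$. By (F2), these tensors cost at least $4X_0w_\Gamma\ge4\lambda X_0$ in total.

By (a), the bound in (b) therefore holds for all irregular orders.

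**Step 2: In a regular order, gadgets need not be interrupted.**

Let $\pi$ be regular. Let $\pi'$ have the same first three tensors and then absorb the gadgets one at a time, in the order in which $\pi$ completes them. This is a valid order.

Define the *level* of an arm as the entry reached by its completed gadgets. Levels only decrease. Since all interior legs of a gadget have size at least $Z\ge\hat s$, an arm always contributes a factor of at least its level to the size of the prefix.

Let $v$ be a tensor of a gadget $\Gamma$. In $\pi'$, its value of $p$ is $Z$ times the product of the levels of the other arms, taken at the moment when $\pi$ completes $\Gamma$. In $\pi$, the tensor $v$ is absorbed no later than that moment, so its value of $p$ is at least as large. By (F1), $\mathcal C(\pi')\le\mathcal C(\pi)$.

**Step 3: The cost of an uninterrupted regular order.**

Such an order is a schedule with the $T$ clock transitions inserted, say at volumes $Y_1\ge\dots\ge Y_T$. Its first two contractions each have a dimension equal to one. They cost $\lambda H^2=\lambda Z$ and $HX_0$, and they leave a prefix of size $X_0$.

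All tensors of a gadget $s\to s'$ are absorbed with the same $p$, where $Z\le p\le X_0$. The gadget lowers the size of the prefix by $p(s-s')$. Hence the amounts $\lambda p(s-s')$ sum to $\lambda(X_0-X_1)$ over all gadgets. Call the cost of a gadget beyond this amount its *excess*.

A chain gadget has $p\ge Z=b$, so it costs exactly $p\,w_\Gamma$ by (F2). By Eq. (5), its excess lies in $[0,\varepsilon X_0]$.

The $t$th clock gadget has $p=ZY_t$ and $b=Zm_t$. Its first and last tensors cost $p$ times their weight. Every other tensor costs $p\max(1,(b/p)^\delta)$ times its weight. These other weights sum to

$$
P_t=2b^\beta\bar u\ge\lambda-2B^2\ge\lambda/2 .
$$

By Eq. (6), the excess is therefore $Z\varphi_t(Y_t)$, where

$$
\varphi_t(Y)=W_tY+P_t\,Y\max\bigl(0,\,(m_t/Y)^\delta-1\bigr).
$$

We claim that every $Y\ge Y_{\min}$ satisfies

$$
\varphi_t(Y)\ge W_tm_t+W\,|Y-m_t|, \tag{A1}
$$

with equality at $Y=m_t$. For $Y\ge m_t$, this follows from $W_t\ge W$. For $Y<m_t$, use $x^\delta-1\ge\delta\ln x\ge\delta(1-1/x)$ with $x=m_t/Y$. Together with $Y/m_t\ge1/R$ and Eq. (3), this gives

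$$
P_tY\bigl((m_t/Y)^\delta-1\bigr)\ge\frac{\lambda\delta}{2}\cdot\frac{Y}{m_t}\,(m_t-Y)\ge3W(m_t-Y).
$$

Adding $W_tY\ge W_tm_t-2W(m_t-Y)$ proves Eq. (A1).

Summing all terms, the order costs at least $C_0+ZW\sum_t|Y_t-m_t|\ge C_0+ZW\Delta$. This proves (b).

If $\Delta=0$, take a schedule that visits every checkpoint and insert the $t$th clock gadget at volume $m_t$. The cost is at most $C_0+M\varepsilon X_0\le C_0+ZW/2$. This proves (c). ∎

We record the relative gap. If $\Delta\ge\gamma\ge1$, then OPT exceeds the threshold $C_0+ZW/2$ by at least $ZW\gamma/2$. By part (a) and Eq. (3),

$$
\frac{\mathrm{OPT}}{C_0+ZW/2}\ge1+\frac{ZW\gamma}{8\lambda X_0}\ge1+\frac{\delta\gamma}{96\,Rz_0Y_{\max}}. \tag{A2}
$$

### 3. Theorem 1

*Proof.* An instance of 3-Partition consists of an integer $Q$ and integers $\alpha_1,\dots,\alpha_{3T}$ with $Q/4<\alpha_i<Q/2$ and $\sum_i\alpha_i=TQ$. It asks whether the $\alpha_i$ can be split into $T$ groups of sum $Q$. The problem is NP-complete even when the numbers are written in unary [15].

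For an integer $K\ge2$, create the chain $(K^{\alpha_i},(K-1)^{\alpha_i})$ for each $i$. After advancing chains whose $\alpha_i$ sum to $x$, the volume is

$$
Y(x)=K^{TQ-x}(K-1)^x .
$$

This is strictly decreasing in $x$. Set $m_t=Y(tQ)$ for $t=1,\dots,T$. Then $\Delta=0$ exactly if some permutation of the $\alpha_i$ has all of $Q,2Q,\dots,TQ$ among its prefix sums. This is equivalent to the existence of the required partition.

(a) Take $K=2$ and $z_t=2^{T-t}$. All entries and checkpoints are powers of two, and so are $H$, $Z$, and $\lambda$. By Lemma 1(a), the spider is built in polynomial time and all its leg sizes are powers of two. By Lemma 2, yes-instances have $\mathrm{OPT}\le C_0+ZW/2$ and no-instances have $\mathrm{OPT}\ge C_0+ZW$. Evaluating the cost of an optimal order distinguishes the two cases.

(b) Take $K=TQ\ge3$ and $z_t=T+1-t$. All numbers still have polynomially many bits. Now

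$$
R\le Y_{\max}/Y_{\min}=\bigl(K/(K-1)\bigr)^K\le4 .
$$

Distinct volumes differ by at least $Y_{\min}/(K-1)$. Since every checkpoint has the form $Y(x)$, a no-instance has $\Delta\ge Y_{\max}/(4K)\ge1$.

By Eq. (A2), the optimum of a no-instance exceeds the threshold $C_0+ZW/2$ by a factor of at least $1+\eta$, where

$$
\eta=\frac{\delta}{1536\,K(T+1)} .
$$

An FPTAS run with accuracy $\eta/2$ would therefore decide 3-Partition in polynomial time. ∎

### 4. Theorem 2

*Proof.* By the sparsification lemma [16], ETH implies that 3-SAT cannot be solved in time $O(2^{\rho N})$ for some $\rho>0$, where $N$ is the number of clauses. The same holds, with another $\rho$, for 1-in-3-SAT, in which each clause must contain exactly one true literal. Indeed, the standard reduction replaces $x\vee y\vee z$ by the three clauses $(\neg x,\xi_1,\xi_2)$, $(\xi_2,y,\xi_3)$, and $(\xi_3,\xi_4,\neg z)$, with fresh variables $\xi_i$.

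Consider a 1-in-3-SAT formula with $N$ clauses and at most $3N$ variables, where $N$ is large. Let $2\le k\le N$.

**Exact cover.** Split the variables into $k$ groups of size at most $\lceil3N/k\rceil$. Take a universe of $T=N+k$ elements, consisting of the clauses and one label per group. Number its elements $1,\dots,T$.

For each group, list the assignments that make at most one literal true in every clause. Each such assignment defines a set, consisting of the group's label and the clauses in which it makes a literal true. There are at most $k2^{\lceil3N/k\rceil}$ sets. The formula is satisfiable exactly if $k$ of them partition the universe.

**Checkpoints.** By Chebyshev's bounds, for large $T$ there are primes

$$
T^2\ge x_1>y_1>x_2>y_2>\dots>x_T>y_T\ge T.
$$

For each set $F$, create a chain with $T+1$ entries. For $t\le T$, its $t$th entry is $x_t$ if $t\in F$ and $y_t$ otherwise. Its last entry is $1$. Put $m_t=x_ty_t^{k-1}$.

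Suppose $k$ sets partition the universe. First finish all other chains, which leaves the volume $m_1$. Then advance each of the $k$ remaining chains once per round. This visits $m_2,\dots,m_T$. In particular, we may reject the formula if $m_1>Y_{\max}$, and otherwise we have a valid instance.

Conversely, suppose a schedule visits every checkpoint. By unique factorization, at volume $m_t$ exactly $k$ chains are unfinished. All of them are at their $t$th entry, and exactly one is at $x_t$. Finished chains stay finished, so these are the same $k$ chains for every $t$. Their sets partition the universe.

**Parameters.** Use the clock $z_t=2T-t$ and apply Lemma 1(a). By Lemma 2, an optimal order decides the formula. Both $|I|$ and the construction time are at most $(2^{N/k}N)^{O(1)}$, with an exponent independent of $k$.

We have $\hat s\le T^2$ and $m_1\le T^{2k}$, so $\mu\le B=T^{\Theta(k)}$. Every bond has size at least $T$. Hence $\kappa=O(k)$.

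(a) For fixed $k$, the assumed algorithm decides the formula in time $O\bigl((2^{N/k}N)^{h(k)}\bigr)$, where $h(k)=o(k)$. For a sufficiently large constant $k$, this is $O(2^{\rho N})$, a contradiction.

(b) Take $k=\lceil\sqrt{N/\log N}\rceil$ and write $\Lambda=\sqrt{N\log N}$. Then $|I|\le2^{O(\Lambda)}$. Set $\ell=\lceil\log_2B\rceil=\Theta(\Lambda)$. Every step has $\min(q,r)\le B\le2^\ell$, so this depth gives the same costs as $\ell=\infty$. The assumed algorithm runs in time

$$
2^{O(\Lambda)+o(\Lambda^2/\log\Lambda)}=2^{o(N)},
$$

a contradiction.

(c) Use the same $k$ as in (b), and let $e$ be the denominator of $\omega$. Raise all chain entries and checkpoints to the $e$th power. This does not change whether $\Delta=0$. By Lemma 1(b), all leg sizes are at most $T^{O(k)}=2^{O(\Lambda)}$. Hence the unary length is $S\le2^{O(\Lambda)}$, and the assumed algorithm again runs in time $2^{o(N)}$. ∎

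### 5. Lemma 3

*Proof.* In a non-root block, every tensor except the first is preceded within the block by its parent. This holds initially and is preserved by appending. In particular, blocks are connected.

We follow the run of Algorithm 1 and maintain that the current order is a concatenation of the current blocks, with the root block first. Initially this holds for every continuation.

Suppose the algorithm selects a block $V$. The block containing the parent of its first tensor precedes it. Every block $U$ between the two is a non-root block, so $\sigma(V)\le\sigma(U)$. Such a block contains no parent of a tensor of $V$. We can therefore move $V$ to the left across these blocks, one at a time, and the order stays valid.

Afterward, $V$ directly follows the block to which it is appended, which restores the invariant. When only the root block remains, the continuation is $\mathrm{Merge}(A,A')$. ∎

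### 6. Lemma 4

*Proof.* Consider an interchange $UV\to VU$ as in Lemma 3, and suppose the prefix $E$ preceding it is not narrow. Then $E$ has at least $\kappa+2$ outgoing bonds. Each leads to a different component of the tree with $E$ removed.

Since $U$ and $V$ are connected, together they meet at most two of these components. At least $\kappa$ bonds of $E$ thus stay uncontracted throughout both $UV$ and $VU$. Every step in either sequence has $p\ge d^\kappa\ge\mu$, so by (F2) its true cost equals its linearized cost. All other steps are unaffected. By Eq. (7), the interchange does not increase $\mathcal C$.

Among all optimal orders, choose one with the largest number of narrow prefixes. Let $A\subsetneq A'$ be consecutive narrow prefixes, and let $v$ follow $A$. Apply the interchanges of Lemma 3 to the continuation from $A\cup\{v\}$ to $A'$.

We claim that, throughout, the order stays optimal and no prefix strictly between $A$ and $A'$ is narrow. Suppose this holds before an interchange. The prefix preceding the interchange lies strictly between $A$ and $A'$, so it is not narrow, and the new order is optimal. The prefixes up to $A$ and from $A'$ onward are unchanged as sets. A new narrow prefix between them would therefore contradict maximality. This proves the claim.

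At the end, the continuation is $\mathrm{Merge}(A\cup\{v\},A')$. Neither the narrow prefixes nor the other parts of the order have changed, so we can treat each consecutive pair in turn. ∎

### 7. Theorem 3

*Proof.* Every value $\mathrm{dp}[A]$ is the true cost of a valid order of $A$. Hence the final value is at least OPT.

For the converse, take the order of Lemma 4. Its first prefix and its last prefix are narrow. Between any two consecutive narrow prefixes, it follows a candidate that Algorithm 2 examines. By induction, $\mathrm{dp}[A]$ is at most the cost that this order incurs up to $A$, for each of its narrow prefixes $A$. The final value is therefore at most OPT.

A connected set is a component of the tree after its outgoing bonds are deleted. There are at most $n^{\kappa+1}$ ways to delete up to $\kappa+1$ bonds, and each leaves at most $n$ components. So there are at most $n^{\kappa+2}+n$ narrow sets, and they can be listed with polynomial overhead. For each pair of narrow sets, the algorithm generates and evaluates at most $n$ candidates, each with polynomially many operations. The total is $n^{2\kappa+O(1)}$. ∎
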